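# THE CONES OF WEIGHTS FOR WHICH A FAMILY OF MAPS IS WEIGHTED MONOTONE OR PSEUDOMONOTONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system of weighted quasi-variational inequalities is unchanged when each player's weight vector is multiplied by a positive number. Weighted monotonicity and weighted pseudomonotonicity do depend on these multipliers, and the cones $M(F)$ and $P(F)$ of multipliers for which they hold are studied. It is shown that $P(F)$ need not be convex, although the reciprocals of its elements always form a convex set. Among compactly based cones, those of the form $M(F)$ with $F$ hemicontinuous are exactly the cones stable under Bessmertnyĭ functions. Among compactly based cones with nonempty interior, those of the form $P(F)$ with $F$ hemicontinuous are characterized by a weaker stability property of their reciprocals. All these cones are realized by smooth convex games with one-dimensional strategy sets. As consequences, the characterizations are made explicit for at most three players and for cones with polyhedral reciprocal, and the weights forced by two given weights are determined.

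## 1. INTRODUCTION

Rosen [18] observed that an $n$-person game can be treated as a monotone problem when the players' partial gradients become monotone after multiplication by suitable positive numbers. Konnov [14] used weights of this kind for variational inequalities over product sets. Ansari, Khan and Siddiqi [5] defined weighted monotone and weighted pseudomonotone families of maps. Ansari, Chan and Yang [4] applied these notions to systems of weighted quasi-variational inequalities (for short, SWQVI) and to constrained Nash equilibrium problems.

In these works the weights are given in advance. However, multiplying the weight vector of player $i$ by $w_i>0$ leaves (SWQVI) unchanged, while it changes the monotonicity hypothesis. A family $F$ therefore comes with two sets: the set $M(F)$ of multipliers $w=(w_1,\dots,w_n)$ that make it monotone, and the set $P(F)$ of those that make it pseudomonotone. We ask *which sets occur as $M(F)$ and as $P(F)$*. Clearly $M(F)$ is convex. For $P(F)$ there is no evident structure, since sums of pseudomonotone maps need not be pseudomonotone.

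The closest earlier results concern linear or smooth maps. For a matrix $F$, the elements of $M(F)$ are Lyapunov scaling factors. Their existence and uniqueness are studied in [6, 12], and connections between Lyapunov inequalities and positive real functions are developed in [8]. Through the Cayley transform, the linear problem with two given weights becomes a problem of exact interpolation of Hilbert spaces, which was solved by Foiaş and Lions [11] and Donoghue [10]; see also [3]. For smooth vector fields, Manchester and Slotine [17] showed that transverse contraction, a relative of the first-order criterion for pseudomonotonicity [9], is a convex condition on the inverse metric. We know of no description of the sets $P(F)$, nor of the sets $M(F)$ for nonlinear $F$.

Our main result, Theorem 4.2, gives such descriptions for hemicontinuous families. It applies to compactly based cones, which in the pseudomonotone case must also have nonempty interior. The two answers differ markedly. For example, if $p,q\in M(F)$, then $M(F)$ contains $p+q$ and the coordinatewise geometric mean $\sqrt{pq}$. If $p,q\in P(F)$, the only weights that must belong to $P(F)$ are those with $1/w=a/p+b/q$ and $a,b\ge0$. For $n\le3$, convexity of the set of reciprocals is the only constraint on a compactly based cone $P(F)$. For $n=4$ a further obstruction appears.

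Section 2 formulates the problem and collects the linear algebra. Section 3 establishes the necessary conditions, without differentiability assumptions. Section 4 constructs games with prescribed cones of weights, and derives the main theorem and its explicit forms.

## 2. PRELIMINARIES AND FORMULATIONS

Let $I=\{1,\dots,n\}$ with $n\ge2$, let $\Lambda=\operatorname{int}\mathbb R^n_+$, and let $\mathbf 1=(1,\dots,1)$. Products, quotients and logarithms of vectors in $\mathbb R^n$ are taken coordinatewise, and a dot denotes the inner product. For $S\subseteq\Lambda$ we write $S^{-1}=\{1/u:u\in S\}$.

A *cone of weights* is a nonempty set $S\subseteq\Lambda$ stable under multiplication by positive numbers. It is *compactly based* if $\{u\in S:\mathbf 1\cdot u=1\}$ is compact. Equivalently, $S$ is closed in $\Lambda$ and the ratios $u_i/u_j$ are bounded on $S$. This property passes from $S$ to $S^{-1}$.

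For each $i\in I$, let $K_i$ be a nonempty convex subset of a real topological vector space $X_i$. Put $X=\prod_i X_i$ and $K=\prod_iK_i$. Given maps $f_{ij}:K\to X_i^*$, constraint maps $T_i:K\to2^{K_i}$ and nonzero vectors $W_i\in\mathbb R^{\ell_i}_+$, the problem of [4] is

$$
\text{(SWQVI)}\quad
\begin{cases}
\text{Find }\bar x\in K\text{ such that for each }i\in I,\ \bar x_i\in T_i(\bar x)\text{ and}\\
\sum_jW_{ij}\langle f_{ij}(\bar x),\bar x_i-y_i\rangle\le0\quad\text{for all }y_i\in T_i(\bar x).
\end{cases}
$$

Write $W_{ij}=w_i\lambda_{ij}$ with $\sum_j\lambda_{ij}=1$, and put $F_i=\sum_j\lambda_{ij}f_{ij}$. Then (SWQVI) depends on the family $F=(F_i)_{i\in I}$ but not on $w\in\Lambda$. For $v\in X$ and $w\in\mathbb R^n$, we put $wv=(w_iv_i)_{i\in I}$ and $\langle F(x),v\rangle=\sum_i\langle F_i(x),v_i\rangle$.

**Definition 2.1.** Let $F$ be a family of maps $F_i:K\to X_i^*$.

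(i) $M(F)$ is the set of $w\in\Lambda$ such that $\langle F(y)-F(x),w(y-x)\rangle\ge0$ for all $x,y\in K$.

(ii) $P(F)$ is the set of $w\in\Lambda$ such that, for all $x,y\in K$,
$$\langle F(x),w(y-x)\rangle\ge0\ \Longrightarrow\ \langle F(y),w(y-x)\rangle\ge0.$$

(iii) $F$ is *hemicontinuous* if $\langle F(\cdot),v\rangle$ is continuous on each segment in $K$, for every $v\in X$.

Parts (i) and (ii) express weighted monotonicity and weighted pseudomonotonicity in the sense of [4, Definition 4.4]. Evidently $M(F)\subseteq P(F)$.

Substitute $y=x+uv$. Then $u\in P(F)^{-1}$ if and only if, whenever $x,x+uv\in K$,
$$\langle F(x),v\rangle\ge0\ \Longrightarrow\ \langle F(x+uv),v\rangle\ge0.\tag{2.1}$$
Applying (2.1) to the point $x+uv$ and the vector $-v$ gives the same implication with both inequalities strict. Similarly, $u\in M(F)^{-1}$ if and only if, whenever $x,x+uv\in K$,
$$\langle F(x+uv),v\rangle\ge\langle F(x),v\rangle.\tag{2.2}$$

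**Definition 2.2.** Let $S$ be a cone of weights, and let $u^1,\dots,u^k\in S$, with repetitions allowed. Let $L\subset\mathbb R^k$ be an affine subspace not containing $0$. For $i\in I$ put
$$h_i=\min_{\xi\in L}\ \sum_{s=1}^ku^s_i\xi_s^2,$$
and let $\xi^i$ be the unique minimizer. We call $h\in\Lambda$ a *Bessmertnyĭ combination* of points of $S$.

For $\alpha\in\mathbb R^n$ with $\alpha\cdot\mathbf 1=0$, let $B_\alpha(S)$ be the set of all such $h$ that can be obtained with $\sum_i\alpha_i\xi^i=0$. Put
$$B_*(S)=\bigcap_{\alpha\cdot\mathbf 1=0}B_\alpha(S).$$
We call $S$ a *Bessmertnyĭ cone* if $B_0(S)=S$, and a *weak Bessmertnyĭ cone* if $B_*(S)=S$.

The minimum above is a Schur complement of a linear pencil with positive semidefinite coefficients, that is, a function of Bessmertnyĭ's class [7]. Taking $L=\{(1,\dots,1)\}$ shows that $B_*(S)$ contains all sums of points of $S$. In particular, $S\subseteq B_*(S)\subseteq B_0(S)$. Taking $L=\{\xi:\sum_s\xi_s=1\}$ gives the parallel sum $h=(\sum_s1/u^s)^{-1}$.

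**Lemma 2.1.** *A vector $h\in\Lambda$ belongs to $B_\alpha(S)$ if and only if there exist $u^1,\dots,u^k\in S$ and $\xi^1,\dots,\xi^n\in\mathbb R^k$ such that $\sum_i\alpha_i\xi^i=0$ and*
$$\sum_su^s_j\,\xi^i_s\,\xi^j_s=h_j\qquad\text{for all }i,j\in I.\tag{2.3}$$
*Moreover, $B_0(S^{-1})=B_0(S)^{-1}$.*

*Proof.* A point $\xi^j\in L$ is the $j$th minimizer, with value $h_j$, exactly when $\sum_su_j^s\xi^j_s\xi_s=h_j$ for all $\xi\in L$. This gives necessity. For sufficiency, let $L$ be the affine hull of the $\xi^i$. It does not contain $0$, since $h_j>0$.

If (2.3) holds, the vectors $\eta^j_s=u^s_j\xi^j_s/h_j$ satisfy $\sum_s\eta^i_s\eta^j_s/u^s_j=1/h_j$. Hence $B_0(S)^{-1}\subseteq B_0(S^{-1})$, and equality follows by symmetry. ∎

**Lemma 2.2.** *Suppose that $c\cdot u\ge0$ for all $u\in S$. If $c$ has at most one positive coordinate, then $c\cdot h\ge0$ on $B_0(S)$. If $c$ has at most two positive coordinates, then $c\cdot h\ge0$ on $B_*(S)$.*

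*Proof.* In the second case, suppose that $c_m\le0$ for $m\ne i,j$, where $i\ne j$. Take $\alpha=e_i-e_j$, and represent $h\in B_\alpha(S)$ with $\xi^i=\xi^j=\xi$. Then $h_m\le\sum_su^s_m\xi_s^2$ for all $m$, with equality for $m=i,j$. Therefore
$$c\cdot h\ge\sum_s\xi_s^2\,(c\cdot u^s)\ge0.$$
In the first case, take $\xi=\xi^i$, where $c_m\le0$ for $m\ne i$, and argue in the same way. ∎

**Definition 2.3.** For a real $n\times n$ matrix $A$, put
$$q_A(u,v)=v\cdot A(uv)=\sum_{i,j}A_{ij}u_jv_iv_j.$$
For $f\in\mathbb R^n$, the pair $(A,f)$ *accepts* $u\in\Lambda$ if $q_A(u,v)\ge0$ for all $v\perp f$. It *strictly accepts* $u$ if the inequality is strict for all nonzero $v\perp f$. It (strictly) accepts a set if it (strictly) accepts each point of that set.

The next lemma uses a standard semidefinite duality argument; compare [6] and [1, Theorem 1.11].

**Lemma 2.3.** *Let $S$ be a cone of weights.*

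(i) *If $(A,f)$ accepts (respectively, strictly accepts) $S$, then it accepts (respectively, strictly accepts) $B_*(S)$. When $f=0$, the same holds for $B_0(S)$.*

(ii) *If $S$ is compactly based and $h\in\Lambda\setminus B_\alpha(S)$, then there is a matrix $A$ such that $(A,\alpha)$ strictly accepts $S$ and $q_A(h,\mathbf 1)<0$.*

*Proof.* (i) Let $v\perp f$ and $\alpha=fv$, so that $\alpha\cdot\mathbf 1=0$. Represent $h\in B_\alpha(S)$ as in Lemma 2.1, and put $v^s=(\xi^i_sv_i)_{i\in I}$. Then $v^s\perp f$, and (2.3) gives
$$q_A(h,v)=\sum_sq_A(u^s,v^s).$$
If $v\ne0$, then some $v^s\ne0$, because no $\xi^i$ vanishes. The assertions follow.

(ii) Consider the matrices $(u_jv_iv_j)_{i,j}$, where $u\in S$, $\mathbf 1\cdot u=1$, $v\perp\alpha$ and $|v|=1$. They form a compact set on which the trace is positive. Hence the convex cone they generate is closed. By Lemma 2.1, this cone does not contain the matrix $(h_j)_{i,j}$. Separation gives a matrix $A$ such that $(A,\alpha)$ accepts $S$ and $q_A(h,\mathbf 1)<0$. Now add a small positive multiple of the identity to $A$. ∎

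We shall also need two known facts.

**Theorem 2.1.** (i) [13] *A hemicontinuous monotone map from an open subset of $\mathbb R^n$ to $\mathbb R^n$ is continuous.*

(ii) [2, Theorem 3.96] *If $\gamma$ is a continuous real function of locally bounded variation on an open subset of $\mathbb R^n$ and $\eta\in C^1(\mathbb R)$, then $D(\eta(\gamma))=\eta'(\gamma)D\gamma$ as measures.*

## 3. STRUCTURE OF THE CONES OF WEIGHTS

The first result uses only the product structure of $K$.

**Proposition 3.1.** *For every family $F$, the sets $M(F)$, $M(F)^{-1}$ and $P(F)^{-1}$ are convex.*

*Proof.* The three sets are stable under positive scalings, and $M(F)$ is clearly stable under addition. Let $u,u'\in\Lambda$, and suppose that $x$ and $x+(u+u')v$ belong to $K$. Each $K_i$ is convex, so $x+uv\in K$. Apply (2.1) first from $x$ to $x+uv$, and then from $x+uv$ to $x+(u+u')v$. This shows that $P(F)^{-1}$ is stable under addition. The same argument with (2.2) applies to $M(F)^{-1}$. ∎

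The next proposition explains why we concentrate on compactly based cones. On open strategy sets, other cones arise only if the direction field of some proper coalition does not react to the remaining players.

**Proposition 3.2.** *Let $F$ be hemicontinuous and let $P(F)\neq\emptyset$.*

(i) *$M(F)$ and $P(F)$ are closed in $\Lambda$.*

(ii) *Suppose that each $K_i$ is open and $P(F)$ is not compactly based. Then there is a nonempty proper set $J\subset I$ such that $F_J(y)=(F_i(y))_{i\in J}$ is a nonnegative multiple of $F_J(x)$ whenever $x_J=y_J$ and $F_J(x)\ne0$.*

*Proof.* (i) The assertion is clear for $M(F)$. Let $u\in\Lambda$ lie in the closure of $S=P(F)^{-1}$, and let $u^0$ lie in the relative interior of $S$. By convexity, $u+tu^0\in S$ for $t>0$. Suppose that $x,x+uv\in K$ and $\langle F(x),v\rangle\ge0$. For $0<s<1$ and small $t>0$, we have $x+s(u+tu^0)v\in K$, and hence
$$\langle F(x+s(u+tu^0)v),v\rangle\ge0.$$
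Letting $t\to0$ and then $s\to1$ gives (2.1).

(ii) Some sequence in $P(F)$ converges to a vector $\bar w$ whose support $J$ is nonempty and proper. Passing to the limit shows that $\langle F(x),\bar w(y-x)\rangle>0$ implies $\langle F(y),\bar w(y-x)\rangle\ge0$. Let $x_J=y_J$, and let $v$ be supported on $J$. Replace $y$ by $y+tv$ and let $t\downarrow0$. We find that $\langle F(x),\bar wv\rangle>0$ implies $\langle F(y),\bar wv\rangle\ge0$, which proves the assertion. ∎

**Remark 3.1.**

(a) Unequal weights give no advantage in a symmetric game. If $F$ is equivariant under a transitive group of permutations of the players and $P(F)\ne\emptyset$, then averaging the reciprocals over the group gives $\mathbf 1\in P(F)$.

(b) Lemma 4.3 of [4] asserts, in our notation, that $M(F)=\Lambda$ for the partial gradients of functions convex in each argument. This needs further hypotheses. The losses $\phi_1=\phi_2=x_1x_2$ give $F(x)=(x_2,x_1)$ and $M(F)=\emptyset$.

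For $x,y\in K$ and $d=y-x$, define the *section* $g:[0,1]^n\to\mathbb R^n$ by
$$g_i(\theta)=\langle F_i(x+\theta d),d_i\rangle.$$
Then $M(F)\subseteq M(g)$ and $P(F)\subseteq P(g)$, and $g$ is hemicontinuous if $F$ is. Also $g(0)\cdot w=\langle F(x),wd\rangle$ and $g(\mathbf 1)\cdot w=\langle F(y),wd\rangle$. We write $Q=(0,1)^n$.

**Theorem 3.1.** *If $F$ is hemicontinuous and $M(F)\ne\emptyset$, then $M(F)$ is a Bessmertnyĭ cone.*

*Proof.* By Lemma 2.1 it suffices to treat $S=M(F)^{-1}$. Let $h\in B_0(S)$, and let $g$ be a section. Theorem 2.1(i), applied to $wg$ for some $w\in M(F)$, shows that $g$ is continuous on $Q$.

The mollifications $g_\delta$, defined on $(\delta,1-\delta)^n$, satisfy (2.2) for every $u\in S$. For a smooth map on an open cube, (2.2) means that $(Dg_\delta(\theta),0)$ accepts $u$ at every point $\theta$. By Lemma 2.3(i), $g_\delta$ satisfies (2.2) for $u=h$. Hence so does $g$ on $Q$.

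Thus $t\mapsto g(t\mathbf 1)\cdot(1/h)$ is nondecreasing on $(0,1)$, and on $[0,1]$ by hemicontinuity. Since the section was arbitrary, $1/h\in M(F)$. ∎

Mollification need not preserve pseudomonotonicity. We show instead that an open set of weights forces enough regularity. Step (c) below integrates inequalities for level sets, as in the kinetic formulation of conservation laws [16].

**Theorem 3.2.** *If $F$ is hemicontinuous and $P(F)$ has nonempty interior, then $P(F)^{-1}$ is a weak Bessmertnyĭ cone.*

*Proof.* Put $S=P(F)^{-1}$, and fix $u^0\in\operatorname{int}S$. Let $h\in B_*(S)$ and $v=1/h$. Let $g$ be a section with $g(0)\cdot v\ge0$. We must prove that $g(\mathbf 1)\cdot v\ge0$. Put
$$\Omega=\{\theta\in Q:g(\theta)\cdot v\ge0\},\qquad Z=\{\theta\in Q:g(\theta)=0\},$$
and let $\chi$ be the indicator function of $\Omega$.

By (2.1), for every $z\in\mathbb R^n$, the sets $\{g\cdot z\ge0\}$ and $\{g\cdot z>0\}$ are stable within the cube under translation by $uz$, $u\in S$. Call $z$ *regular* if none of its coordinates vanishes. In that case
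$$\Gamma_z=\{uz:u\in\operatorname{int}S\}$$
is an open convex cone. Note that $v$ is regular and $hv=\mathbf 1$. The proof has five steps.

(a) *The sets $\Omega$ and $Z$ are closed in $Q$, and $g/|g|$ is continuous on $Q\setminus Z$.*

Let $z$ be regular, and suppose that $\theta\in Q$ and $g(\theta)\cdot z>0$. By hemicontinuity, $g(\theta')\cdot z>0$ at $\theta'=\theta-tu^0z$ for some small $t>0$. Then $g\cdot z>0$ on $(\theta'+\Gamma_z)\cap Q$, which is a neighborhood of $\theta$. So $\{g\cdot z>0\}$ is open in $Q$. Since regular vectors are dense and $-v$ is regular, $Z$ and $\Omega$ are closed in $Q$.

Let $\theta_k\to\theta\in Q\setminus Z$, and suppose that $g(\theta_k)/|g(\theta_k)|\to f$. Then $f\cdot z\ge0$ for every regular $z$ with $g(\theta)\cdot z>0$. This forces $f=g(\theta)/|g(\theta)|$.

(b) *Let $\theta_0\in Q\setminus Z$ satisfy $g(\theta_0)\cdot v=0$, and put $e=g(\theta_0)$. Then $N=g/(g\cdot e)$ is continuous and of bounded variation near $\theta_0$.*

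By (a), $g\cdot e>0$ and $N$ is continuous near $\theta_0$. For $z\in\mathbb R^n$ put $\gamma=N\cdot z$. Near $\theta_0$,
$$\{\gamma\ge c\}=\{g\cdot(z-ce)\ge0\}\qquad(c\in\mathbb R).\tag{3.1}$$

Suppose that $z\perp e$ is regular, so that $\gamma(\theta_0)=0$. There is a neighborhood of $u^0z$ contained in $\Gamma_{z-ce}$ for all small $|c|$. By (3.1), $\gamma$ is nondecreasing near $\theta_0$ in every direction from this neighborhood. Its distributional derivatives in $n$ independent directions are therefore nonnegative measures. Hence $\gamma$ has bounded variation near $\theta_0$.

The regular vectors in $e^\perp$ form a relatively open set containing $v$, so they span $e^\perp$. Since $N\cdot e=1$, the claim follows.

(c) *We have $\partial_{\mathbf 1}\chi\ge0$ in the sense of distributions on $Q\setminus Z$.*

By (a), $\chi$ is locally constant where $g\cdot v\ne0$. So it suffices to work in a small ball around a point $\theta_0$ as in (b). There we write $DN=A\mu$, where $\mu=|DN|$ and $A$ is a matrix-valued density. Since $N\cdot e=1$, we have $A^Te=0$ almost everywhere with respect to $\mu$.

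Let $z\in\mathbb R^n$, $u\in S$ and $\gamma=N\cdot z$. By (3.1),
$$\partial_{uz}1_{\{\gamma\ge c\}}-c\,\partial_{ue}1_{\{\gamma\ge c\}}\ge0.$$
Integrating in $c$ over an interval containing the range of $\gamma$ gives
$$\partial_{uz}\gamma-\tfrac12\,\partial_{ue}(\gamma^2)\ge0.$$
By Theorem 2.1(ii) and $A^Te=0$, this says that
$$q_A\big(u,\,z-(N\cdot z)e\big)\ge0\qquad\mu\text{-almost everywhere}.$$
The map $z\mapsto z-(N\cdot z)e$ has range $N^\perp$. Using countable dense sets of $z$ and $u$, we conclude that $(A(\theta),N(\theta))$ accepts $S$ for $\mu$-almost every $\theta$. By Lemma 2.3(i), it also accepts $h$.

Now take $\gamma=N\cdot v$. Let $\eta\in C^1(\mathbb R)$ be nondecreasing, equal to $0$ on $(-\infty,-\varepsilon]$ and equal to $1$ on $[0,\infty)$. Put $\zeta(t)=\int_0^tc\,\eta'(c)\,dc$, so that $|\zeta|\le\varepsilon$. The chain rule gives
$$\partial_{hv}\,\eta(\gamma)-\partial_{he}\,\zeta(\gamma)=\eta'(\gamma)\,q_A(h,v-\gamma e)\,\mu\ge0.$$
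Letting $\varepsilon\to0$ yields $\partial_{\mathbf 1}\chi\ge0$.

(d) *The same inequality holds on all of $Q$.*

The set $\Omega$ is closed in $Q$ and stable under the open cone $\Gamma_v$. Near each point of $\Sigma=Q\cap\partial\Omega$, it is therefore the epigraph of a Lipschitz function. Hence $D\chi=\nu\,\mathcal H^{n-1}|_\Sigma$, where the inner unit normal $\nu$ satisfies $\nu\cdot(u^0v)\ge0$. By (c), it remains to prove that $\nu\cdot(hv)\ge0$ almost everywhere on $\Sigma\cap Z$.

Almost every $\theta\in\Sigma\cap Z$ is a differentiability point of the graph and a density point of $\Sigma\cap Z$ in the graph. Fix such a point, and let $t_k\downarrow0$. For large $k$, the point $y_k=\theta-t_k\nu$ lies outside $\Omega$, so $g(y_k)\ne0$. Passing to a subsequence, we may assume that $g(y_k)/|g(y_k)|\to f\ne0$.

For each $\tau\perp\nu$, density provides points $z_k\in Z$ with $(z_k-\theta)/t_k\to\tau$. If $w\in P(F)$, then $g(z_k)=0$ implies $g(y_k)\cdot w(y_k-z_k)\ge0$. In the limit,
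$$(wf)\cdot(\nu+\tau)\le0\qquad\text{for all }\tau\perp\nu.$$
Thus $wf$ is parallel to $\nu$ for every $w$ in an open set. It follows that $f$, and hence $\nu$, has only one nonzero coordinate, say the $i$th. Therefore
$$\nu\cdot(hv)=\frac{h_i}{u^0_i}\,\nu\cdot(u^0v)\ge0.$$

(e) *Conclusion.*

Since $g(0)\cdot v\ge0$, the open set $Q\cap\Gamma_v$ is contained in $\Omega$. Fix $0<s<1$, and put $p=tu^0v$ with $t>0$ small. By (d), $\theta+s\mathbf 1\in\Omega$ for almost every $\theta$ near $p$. As $\Omega$ is closed in $Q$, we obtain
$$g(tu^0v+s\mathbf 1)\cdot v\ge0.$$
Let $t\to0$ and then $s\to1$. Hemicontinuity gives $g(\mathbf 1)\cdot v\ge0$. ∎

## 4. EXISTENCE RESULTS

We now construct families with prescribed cones of weights. By a *smooth convex game* we mean a family $F_i=\partial\phi_i/\partial x_i$ on $K=(1,2)^n$, where each $\phi_i$ is $C^\infty$ and strictly convex in $x_i$. Every $C^\infty$ map $F:(1,2)^n\to\mathbb R^n$ with $\partial F_i/\partial x_i>0$ is of this form, as one sees by integrating $F_i$ in $x_i$.

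**Theorem 4.1.** *Let $S$ be a compactly based cone of weights. Then there are smooth convex games $F$ and $G$ such that*
$$P(F)^{-1}=B_*(S)\qquad\text{and}\qquad M(G)^{-1}=P(G)^{-1}=B_0(S).$$

*Proof.* By compactness of the base, the pairs $(A,f)$ that strictly accept $S$ form an open set. We construct $F$ in steps (a)–(c) and $G$ in step (d).

(a) *Local models.*

Let $h\in\Lambda\setminus B_*(S)$. Choose $\alpha$ with $h\notin B_\alpha(S)$, and take $A$ from Lemma 2.3(ii). Put $f=\alpha$ if $\alpha\ne0$, and otherwise take any nonzero $f\perp\mathbf 1$. Then $(A,f)$ strictly accepts $S$ and does not accept $h$. Both properties persist under small changes of $f$ and $h$.

We may therefore assume that no coordinate of $f$ vanishes. By the Lindelöf property, there are countably many such pairs $(A^m,f^m)$, each strictly accepting $S$, such that every $h\notin B_*(S)$ fails to be accepted by one of them.

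Choose distinct points $x^m\in K=(1,2)^n$ with no accumulation point in $K$. For an invertible diagonal matrix $E$,
$$q_{EAE}(u,v)=q_A(u,Ev).$$
So $(EAE,Ef)$ accepts, and strictly accepts, the same weights as $(A,f)$. We may thus arrange that $f^m=x^m$. Adding a multiple of $f^m\mathbf 1^T$ to $A^m$ does not change $q_{A^m}(u,v)$ for $v\perp f^m$. Hence we may also assume that $A^m$ has positive diagonal entries.

(b) *Gluing.*

For each $\varepsilon>0$, there is a smooth function $\rho:\mathbb R^n\to[0,1]$ that equals $1$ near $0$, is supported in $|x|<\varepsilon$, and satisfies $|x||\nabla\rho(x)|\le\varepsilon$. A slowly varying function of $\log|x|$ will do.

Choose such functions $\rho_m$ for numbers $\varepsilon_m$ so small that the closed balls of radius $\varepsilon_m$ about $x^m$ form a disjoint, locally finite family in $K$. Define
$$F(x)=x+\sum_m\rho_m(x-x^m)\,(A^m-\mathrm{Id})(x-x^m).$$
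Outside the balls, $DF=\mathrm{Id}$. On the $m$th ball,
$$F=x^m+O(\varepsilon_m),\qquad DF=(1-\rho_m)\mathrm{Id}+\rho_mA^m+O(\varepsilon_m),$$
with constants depending only on $A^m$.

The pairs $((1-t)\mathrm{Id}+tA^m,x^m)$, $0\le t\le1$, form a compact set. Each of them strictly accepts $S$ and has positive diagonal entries. Taking every $\varepsilon_m$ small enough, we obtain a smooth convex game such that $(DF(x),F(x))$ strictly accepts $S$ for all $x\in K$. Moreover,
$$(DF(x^m),F(x^m))=(A^m,f^m).$$

(c) *Computation of $P(F)$.*

For $u\in\Lambda$ and $v\ne0$, put $\varphi(t)=F(x+tuv)\cdot v$. Then $\varphi'(t)=q_{DF(x+tuv)}(u,v)$.

If $u\in B_*(S)$, Lemma 2.3(i) shows that $\varphi'(t)>0$ whenever $\varphi(t)=0$. Hence (2.1) holds.

If $u\notin B_*(S)$, some pair $(A^m,f^m)$ does not accept $u$. For $x=x^m$ and a suitable $v$, we then have $\varphi(0)=0$ and $\varphi'(0)<0$. Hence (2.1) fails for $tv$ with $t>0$ small.

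(d) *Construction of $G$.*

Repeat the construction for $h\in\Lambda\setminus B_0(S)$, always taking $\alpha=0$. Then $(A^m,0)$ strictly accepts $S$. The diagonal entries of $A^m$ are already positive, so we omit the last adjustment in (a).

Step (b) now gives a game $G$ such that $(DG(x),0)$ strictly accepts $S$ at every point. Lemma 2.3(i) yields $B_0(S)\subseteq M(G)^{-1}$. The last argument in (c) yields $P(G)^{-1}\subseteq B_0(S)$. Since $M(G)\subseteq P(G)$, the three sets coincide. ∎

We arrive at the main result.

**Theorem 4.2.** *Let $C$ be a compactly based cone of weights.*

(i) *$C=M(F)$ for some hemicontinuous family $F$ if and only if $C$ is a Bessmertnyĭ cone.*

(ii) *If $C$ has nonempty interior, then $C=P(F)$ for some hemicontinuous family $F$ if and only if $C^{-1}$ is a weak Bessmertnyĭ cone.*

*In both cases $F$ can be chosen to be a smooth convex game.*

*Proof.* Necessity is given by Theorems 3.1 and 3.2. For sufficiency, apply Theorem 4.1 to $S=C^{-1}$, using Lemma 2.1 in part (i). ∎

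In the following three corollaries the families are arbitrary, with no continuity assumed. All examples can be taken to be smooth convex games.

**Corollary 4.1.** *Let $n\le3$, and let $C$ be a compactly based cone of weights.*

(i) *$C=P(F)$ for some $F$ if and only if $C^{-1}$ is convex.*

(ii) *$C=M(F)$ for some $F$ if and only if both $C$ and $C^{-1}$ are convex.*

*Proof.* Necessity is Proposition 3.1.

(i) Let $S=C^{-1}$ and $h\in\Lambda\setminus S$. There is a vector $c$ with $c\cdot h<0\le c\cdot u$ for all $u\in S$. It has a negative coordinate, and hence at most two positive ones. Lemma 2.2 gives $h\notin B_*(S)$. Thus $B_*(S)=S$, and Theorem 4.1 applies.

(ii) Let $h\in\Lambda\setminus C$. Choose $p\in C$ minimizing $|\log p-\log h|$, and put $\nu=\log p-\log h\ne0$. Since $C$ is a cone, $\nu\cdot\mathbf 1=0$. For $w\in C$, the paths
$$(1-t)p+tw\qquad\text{and}\qquad\big((1-t)/p+t/w\big)^{-1},\qquad0\le t\le1,$$
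lie in $C$. Differentiating the squared distance along them at $t=0$ gives
$$(\nu/p)\cdot w\ge0,\qquad(-\nu p)\cdot(1/w)\ge0.$$
Both inequalities fail at $w=h$, because $\sum_i\nu_i(e^{-\nu_i}-1)<0$ and $\sum_i\nu_i(e^{\nu_i}-1)>0$.

As $n\le3$, one of $\nu$ and $-\nu$ has at most one positive coordinate. Lemmas 2.2 and 2.1 give $h\notin B_0(C)$. So $C$ is a Bessmertnyĭ cone, and Theorem 4.2 applies. ∎

**Corollary 4.2.** *Let $C$ be a compactly based cone of weights such that $C^{-1}\cup\{0\}$ is a convex polyhedral cone with nonempty interior.*

(i) *$C=P(F)$ for some $F$ if and only if the inner normal of each facet of this polyhedral cone has at most two positive coordinates.*

(ii) *$C=M(F)$ for some $F$ if and only if each of these normals has at most one positive coordinate.*

*Proof.* Sufficiency follows from Lemma 2.2 and Theorem 4.1.

For necessity, let $1/\bar w$ lie in the relative interior of a facet with inner normal $c$. Put $\Phi(w)=\sum_ic_i/w_i$. Then $\Phi(\bar w)=0$, and near $\bar w$ we have $w\in C$ if and only if $\Phi(w)\ge0$. Choose $w^k\to\bar w$ with $w^k\notin C$.

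Suppose that $C=P(F)$ and that $c$ has at least three positive coordinates. For each $k$, some section $g$ satisfies
$$g(0)\cdot w^k\ge0>g(\mathbf 1)\cdot w^k.$$
Choose a unit vector $\tau^k$ supported on the positive coordinates of $c$ and orthogonal to both $g(0)$ and $g(\mathbf 1)$. Then the whole line $w^k+\mathbb R\tau^k$ misses $P(F)$.

If $\tau$ is a cluster point of $(\tau^k)$, it follows that $\Phi(\bar w+t\tau)\le0$ for all small $|t|$. But this function of $t$ is strictly convex and vanishes at $0$, a contradiction.

If $C=M(F)$, it suffices to choose $\tau^k$ orthogonal to the single vector $g(\mathbf 1)-g(0)$. So two positive coordinates already give a contradiction. ∎

**Corollary 4.3.** *Let $n\ge2$ be arbitrary, and let $p,q,w\in\Lambda$.*

(i) *We have $w\in P(F)$ for every $F$ with $p,q\in P(F)$ if and only if*
$$\frac1w=\frac ap+\frac bq\qquad\text{for some }a,b\ge0.$$

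(ii) *We have $w\in M(F)$ for every $F$ with $p,q\in M(F)$ if and only if $1/w$ is a finite sum*
$$\frac1w=\sum_r\frac1{a_rp+b_rq},\qquad a_r,b_r\ge0,\quad a_r+b_r>0.$$

*Proof.* Both conditions are sufficient by Proposition 3.1. Let $C$ be the union of the open rays through $p$ and $q$.

(i) Suppose that $1/w$ is not of the stated form. In the $(a,b)$-plane, the nonnegative quadrant and the $n$ lines $a/p_i+b/q_i=1/w_i$ have no common point. By Helly's theorem, the same is true for the quadrant and at most three of the lines.

Separation in the corresponding coordinates gives a vector $c$, with at most three nonzero entries, such that
$$c\cdot(1/p)\ge0,\qquad c\cdot(1/q)\ge0,\qquad c\cdot(1/w)<0.$$
At most two entries of $c$ are positive, so $1/w\notin B_*(C^{-1})$ by Lemma 2.2. Theorem 4.1 supplies $F$ with $p,q\in P(F)$ and $w\notin P(F)$.

(ii) Theorem 4.1 and Lemma 2.1 give a game $G$ with $M(G)=B_0(C)$. So any $w$ with the stated property satisfies
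$$w_i=\min_{\xi\in L}\big(p_iR_1(\xi)+q_iR_2(\xi)\big),$$
where $R_1,R_2$ are positive semidefinite quadratic forms with positive definite sum. Diagonalize them simultaneously on the linear span of $L$, so that
$$R_1=\sum_ra_r\eta_r^2,\qquad R_2=\sum_rb_r\eta_r^2,\qquad L=\Big\{\eta:\sum_r\beta_r\eta_r=1\Big\}.$$
The Cauchy–Schwarz inequality gives $1/w_i=\sum_r\beta_r^2/(a_rp_i+b_rq_i)$, which has the required form. ∎

**Remark 4.1.**

(a) The cone $P(F)$ need not be convex. For $p=(1,1,1)$ and $q=(1,2,3)$, the vector $1/(p+q)$ is not a linear combination of $1/p$ and $1/q$. So some smooth convex game is pseudomonotone for the weights $p$ and $q$, but not for $p+q$.

(b) Corollary 4.1(i) fails for four players. Consider
$$S=\{u\in\Lambda:u_4\le u_1+u_2+u_3,\ u_i\le10u_j\text{ for all }i,j\}.$$
This cone is convex and compactly based, and it has a facet with inner normal $(1,1,1,-1)$. By Corollary 4.2, no family $F$ has $P(F)=S^{-1}$.

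(c) A function $\psi:(0,\infty)\to(0,\infty)$ is operator monotone exactly when
$$\frac1{\psi(t)}=\int_{[0,1]}\frac{d\sigma(s)}{1-s+st}$$
for a nonzero finite positive measure $\sigma$; see [15]. By Carathéodory's theorem, the condition in Corollary 4.3(ii) therefore says that $w=p\,\psi(q/p)$ for such a $\psi$. In particular, it holds for $w=p^{1-\theta}q^\theta$ with $0\le\theta\le1$. For linear $F$, this corresponds to the classical interpolation theorem [10, 11].

(d) Two cases are not classified here. The first is that of cones that are not compactly based; see Proposition 3.2. The second is that of cones $P(F)$ with empty interior when $n\ge4$. For compactly based cones of the latter kind, the weak Bessmertnyĭ condition on the reciprocals is sufficient by Theorem 4.1, but we have not proved that it is necessary.
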